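# The Price of Clairvoyance: Minimax Regret for Curved Bandit Optimization under Hard Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

How much regret does a given delay vector force on a one-point bandit learner with $C$ tracking slots, and can that regret be attained without seeing delays in advance? We answer both questions, up to logarithmic factors, for smooth strongly convex losses in $\mathbb R^k$ with an interior minimizer and every $C\ge\ln T+1$.

Call $(n,q,r)$ a *packing* if the first $n$ rounds contain $q$ disjoint sets of $r$ simultaneously pending rounds. Under Hölder smoothness of order $\beta\ge2$, the minimax expected regret of every delay vector is

$$
\widetilde\Theta\left(\min\{T,k\sqrt T\}+\max_{(n,q,r)}\frac{(qr)^2}{n}\left[\frac1q+\min\Big\{1,\frac{k^2r}{Cn}\Big\}^{1-1/\beta}\right]\right).
$$

One efficient learner attains this rate on all delay vectors, provided it sees each delay when the round is played.

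That information has polynomial value. We determine the best ratio to the minimax regret that is achievable when delays are learned only at expiry. For $\beta=2$ it is

$$
\widetilde\Theta\left(1+\min\left\{(T/k^2)^{1/10},\ (Tk^2/C^2)^{1/12}\right\}\right).
$$

In dimension one with logarithmic capacity, hiding the current delay can raise the regret from $T^{1/2}$ to $T^{7/12}$. With unlimited capacity it costs only logarithmic factors.

## 1 Introduction

In the hard-capacity model of Ryabchenko, Attias and Roy [2, 3], the outcome of a round is seen only if that round holds one of $C$ slots throughout its delay. For strongly convex losses, Xiang, Yang and Shen [1] bound the one-point regret by

$$
O\Big(\sum_t\frac{\sigma_t}{A+t}+A^{1/3}T^{2/3}\Big),\qquad A\asymp k^2(1+\sigma_{\max}/C),
$$

where $\sigma_t$ is the backlog. They also prove two lower bounds, both using smooth losses minimized in the interior. The first shows that the position of the backlog in time matters. The second gives $\Omega(\min\{T,k\sqrt{T\max\{1,\Delta/C\}}\})$ for a fixed delay $\Delta$. They leave open both the minimax rate and a lower bound for each individual delay vector.

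There is a natural guess for the answer. Suppose $m$ of the first $n$ rounds can return only $Q$ observations. Their average gradient is then known up to the squared error $\varepsilon(Q)$ of zeroth-order optimization with $Q$ queries. These rounds carry weight $m/n$ in the comparator, which suggests regret $(m^2/n)\varepsilon(Q)$.

The guess is wrong. A learner that recognizes the starved rounds as it plays them can confine their estimation noise to those rounds. Centered noise costs only at second order, and that cost is now paid $m$ times instead of $n$ times. The effective query budget becomes $Qn/m$. This is impossible when the starved rounds are unpredictable and are recognized only afterwards.

**Contributions.**

1. *The minimax regret of every delay vector.* Theorem 1 is tight in the horizon, dimension, capacity and placement of delays, for every smoothness order $\beta\ge2$.
2. *The price of clairvoyance.* Theorem 10 determines the cost of not seeing the current delay, for every dimension and every $C\ge\ln T+1$.
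3. *Timing effects caused by capacity.* Two placements of the same delays can have the same rate with unlimited tracking and polynomially different rates under a cap (Corollary 3).

**Table 1.** Results for $\beta=2$, omitting logarithms and truncation at $T$. The upper bound of [1] needs neither smoothness nor an interior minimizer.

| Setting | Closest benchmark [1] | This work |
|---|---|---|
| Fixed delay $\Delta$ | $O(\Delta+(kT)^{2/3}(1+\Delta/C)^{1/3})$ | $\Theta(\Delta+k\sqrt{T(1+\Delta/C)})$ |
| Arbitrary delays | Upper bound only | Matching bounds for each vector |
| Timing | Separation independent of capacity | $T^{11/16}$ versus $T^{1/2}$, only under a cap |
| Unseen current delay | Not quantified | Optimal ratio for all $T,k,C\ge\ln T+1$ |

## 2 Model and notation

An oblivious adversary fixes losses $f_t:\mathcal K\to\mathbb R$ and delays $d_t\in\{0,\dots,T-t\}$. In round $t$ the learner plays $x_t\in\mathcal K$. It may then permanently drop tracked rounds and start tracking $t$. It never tracks more than $C$ rounds.

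Round $s$ expires at the end of round $s+d_s$. The learner then receives $(s,f_s(x_s))$ if $s$ is still tracked, and $(s,\perp)$ otherwise. As in [3], a *semi-clairvoyant* learner sees only these messages. A *clairvoyant* learner also sees $d_t$ before choosing $x_t$.

The domain is compact and convex, with $4\rho\mathbb B^k\subseteq\mathcal K\subseteq D\mathbb B^k$. Write $\mathcal K_a=\{x:x+a\mathbb B^k\subseteq\mathcal K\}$. Fix $\beta\in[2,\infty)$, $\ell=\lceil\beta\rceil-1$ and $B\ge4(D+1)^2$. A loss sequence is *admissible* if:

- each $f_t$ is $1$-strongly convex, $|f_t|\le B$, $\|\nabla f_t\|\le B$, and $\nabla f_t$ is $B$-Lipschitz;
- $\|\nabla^\ell f_t(x)-\nabla^\ell f_t(y)\|\le B\|x-y\|^{\beta-\ell}$ in operator norm;
- the minimizer $x^*$ of $\sum_tf_t$ lies in $\mathcal K_{2\rho}$.

For a learner $\mathcal A$, define

$$
R_T(\mathcal A,d)=\sup_{f_{1:T}\text{ admissible}}\mathbb E\sum_t\big(f_t(x_t)-f_t(x^*)\big),\qquad R_T^*(d)=\inf_{\mathcal A}R_T(\mathcal A,d).
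$$

Since $d$ is fixed before the infimum, $R_T^*(d)$ is the value for a learner that knows the entire delay vector.

The symbols $\lesssim$ and $O$ hide constants depending only on $\beta,B,D,\rho$. Tildes also hide powers of $L=2+\lceil\log_2T\rceil$. Put

$$
\theta=1-1/\beta,\qquad \varepsilon(Q)=\min\{1,k^2/Q\}^{\theta}.
$$

The function $\varepsilon$ is nonincreasing, $Q\varepsilon(Q)$ is increasing, and

$$
\varepsilon(Q/a)\le a^\theta\varepsilon(Q)\quad(a\ge1),\qquad \varepsilon(Q)\le k/\sqrt Q. \tag{1}
$$

## 3 Packings and the minimax formula

The *lifetime* of round $t$ is $I_t=\{t,\dots,t+d_t\}$, and $t$ is *live* at the times in $I_t$. A *crowd* is a set of rounds that are live at a common time. No member of a crowd can use the feedback of another, and at most $C$ members can be observed.

A triple of positive integers $(n,q,r)$ with $n\le T$ is a *packing* of $d$ if $[n]$ contains $q$ disjoint crowds of size $r$. With maxima taken over packings, define

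$$
\Phi_{\rm cl}(d)=\min\{T,k\sqrt T\}+\max_{(n,q,r)}\frac{(qr)^2}{n}\Big[\frac1q+\varepsilon\Big(\frac{Cn}r\Big)\Big],
$$

$$
\Phi_{\rm sc}(d)=\min\{T,k\sqrt T\}+\max_{(n,q,r)}\frac{(qr)^2}{n}\Big[\frac1q+\varepsilon(Cq)\Big].
$$

The term $1/q$ accounts for delay, and the term with $\varepsilon$ accounts for lost feedback. The physical query budget is $Cq$. In $\Phi_{\rm cl}$ it is multiplied by $n/(qr)\ge1$, so $\Phi_{\rm cl}\le\Phi_{\rm sc}$.

**Theorem 1 (Minimax regret of every delay vector).** For all $T,k,C\ge1$ and every $d$,

$$
R_T^*(d)\gtrsim\Phi_{\rm cl}(d).
$$

If $C\ge\ln T+1$, the clairvoyant and semi-clairvoyant versions of Algorithm 1 satisfy, for every $d$,

$$
R_T(\mathcal A_{\rm cl},d)\lesssim L^{10}\Phi_{\rm cl}(d),\qquad R_T(\mathcal A_{\rm sc},d)\lesssim L^{10}\Phi_{\rm sc}(d).
$$

Neither version is given any summary of $d$. Both run in polynomial time given projections onto $\mathcal K_\rho$ and $\mathcal K_{2\rho}$.

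**Corollary 2 (Fixed delay).** Let $C\ge\ln T+1$ and $1\le\Delta\le T/8$. Suppose the first $\lfloor T/2\rfloor$ delays equal $\Delta$ and no delay is larger. Then

$$
R_T^*(d)=\widetilde\Theta\left(\min\Big\{T,\ \Delta+k\sqrt T+T\Big(\frac{k^2\Delta}{CT}\Big)^{1-1/\beta}\Big\}\right),
$$

and the semi-clairvoyant learner attains this rate.

Indeed, every packing has $r\le\Delta+1$ and $qr\le n\le T$. It therefore contributes at most $\Delta+1+T\varepsilon(CT/(\Delta+1))$ to $\Phi_{\rm sc}$. The packing $(q\Delta,q,\Delta)$ with $q=\lfloor T/(2\Delta)\rfloor$ contributes the same order to $\Phi_{\rm cl}$.

For $\beta=2$, the starvation bound of [1] is thus tight once $\Delta$ is added. Higher smoothness does not improve the undelayed rate, but it saves slots. For $k^2\le T$, the capacity term is at most $k\sqrt T$ as soon as $C\ge\Delta(k^2/T)^{(\beta-2)/(2\beta-2)}$.

**Corollary 3 (Timing separation caused by capacity).** Let $k=1$, $\beta=2$ and let $T$ be large. Give $m=\lfloor T^{7/8}\rfloor$ consecutive rounds delay $\lfloor\sqrt T\rfloor$ and all other rounds delay zero. The block starts at round $1$ (early) or at round $\lceil T/2\rceil$ (late). For $C=T$, both vectors have minimax regret $\widetilde\Theta(\sqrt T)$. For $C=\lceil\ln T+1\rceil$,

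$$
R_T^*(d^{\rm early})=\widetilde\Theta(T^{11/16}),\qquad R_T^*(d^{\rm late})=\widetilde\Theta(T^{1/2}).
$$

To see this, note that $qr^2/n\le r\le\sqrt T+1$. By (1), the $\varepsilon$ term is at most $\sqrt T$ if $r=1$ or $C=T$. A crowd contains at most one zero-delay round, so $r\ge2$ forces $qr\le2m$.

At the smaller capacity, the $\varepsilon$ term equals $(qr)^2r^{1/2}n^{-3/2}$ up to logarithms. Its maximum over $r\ge2$ has order $m^{1/2}T^{1/4}$ in the early case. In the late case $n\ge T/2$, and the maximum has order $m^2T^{-5/4}$.

## 4 A base learner that pays for its own movement

The usual analysis of delay charges every pending round for every update made while it waits. This produces backlog sums, which can exceed $\Phi_{\rm cl}$ polynomially. We use a base learner whose regret bound contains a negative multiple of its squared variation.

Let $n\le T$ be a power of two, $\mathcal Y$ a compact convex set, $y^\circ\in\mathcal Y$ an *anchor*, and $\alpha>0$. Let $\omega_{ij}\le L$ be the number of dyadic blocks of $[n]$ that contain both $i$ and $j$. On inputs $g_1,\dots,g_n$, the *tree learner* outputs

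$$
z_j=\Pi_{\mathcal Y}\Big(y^\circ-\frac1\alpha\sum_{i<j}\omega_{ij}g_i\Big). \tag{2}
$$

Let $V(z)^2$ be the maximum of $\sum\|z_b-z_a\|^2$ over families of disjoint intervals $[a,b]\subseteq[n]$.

**Lemma 4 (Negative variation).** For all inputs and all $u\in\mathcal Y$,

$$
\sum_j\langle g_j,z_j-u\rangle\le\frac\alpha2\|u-y^\circ\|^2+\frac L{2\alpha}\sum_j\|g_j\|^2-\frac{\alpha}{12L^3}V(z)^2.
$$

**Lemma 5 (Variation controls drift).** Let $S\subseteq[n']$ with $n'\le T$, and let $e_t\ge0$ for $t\in S$. Suppose $\sum e_t^2\le V^2$ on every subset of $S$ with pairwise disjoint lifetimes. Then

$$
\sum_{t\in S}e_t\le2LV\sqrt{n'\Phi_{\rm cl}(d)}.
$$

## 5 The hard-capacity algorithm

The algorithm runs in epochs $\{n,\dots,n'\}$, where $n=1,2,4,\dots$ and $n'=\min\{2n-1,T\}$. An epoch considers only its own rounds and truncates their lifetimes at $n'$. A crowd of truncated lifetimes is also a crowd of the original ones. Updates at the end of round $n'$ affect no play and serve only the analysis.

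Each live round $s$ has a set of *witnesses* at time $t$:

- In the semi-clairvoyant version, these are the rounds in $[s,t]$ that are live at $t$.
- In the clairvoyant version, these are the rounds $s'$ that are live at time $s$ and satisfy $\lfloor\log_2|I_{s'}|\rfloor=\lfloor\log_2|I_s|\rfloor$.

The *rank* $\kappa_s(t)$ is the largest number of witnesses of $s$ up to time $t$, rounded up to a power of two. Its final value is $\kappa_s$. Ranks depend only on $d$, and $\kappa_s(t)$ is known in round $t$.

The clairvoyant learner knows $\kappa_t$ before playing round $t$ and forms one *group* of rounds for each rank. The semi-clairvoyant learner has a single group. Each group runs its own tree learner on $\mathcal Y=\mathcal K_\rho$, and all groups share the epoch's anchor. The parameters are

$$
\alpha=\frac n{4L},\quad \gamma=\frac C{e^4L^3},\quad \delta=\min\{1,k^2/n\}^{1/4},\quad a_i=(-1)^{i-1}\binom\ell i.
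$$

Let $\mathcal H=\{1,\frac12,\frac14,\dots\}\cap[\delta,1]$ and $\lambda_h=\delta^2/(2h^2)$, so that $\sum_{h\in\mathcal H}\lambda_h\le2/3$.

**Algorithm 1.** The first anchor is $0$. In round $t$:

1. Let $y_t$ be the current output of the tree learner of $t$'s group.
2. Independently draw $i_t$, $\xi_t$ and $U_t$ uniformly from $[\ell]$, the unit sphere and $[0,1]$. Draw $h_t=h$ with probability $\lambda_h$ for $h\in\mathcal H$, and $h_t=0$ otherwise. Play $x_t=y_t+i_th_t\rho\,\xi_t/\ell$.
3. Track exactly the live rounds $s$ with $h_s>0$ and $U_s\lambda_{h_s}\le\gamma/\kappa_s(t)$. If there are more than $C$, *abort*: track nothing and play $0$ from then on.
4. Process each expiring round $s$, tracked or not, in index order.
   - In the clairvoyant version put $N_s=n$. Otherwise let $N_s$ count the rounds of rank $\kappa_s$ processed so far in the epoch, including $s$. Put $Q_s=\gamma N_s/\kappa_s$.
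   - If $Q_s<k^2$, put $\hat g_s=0$. Otherwise take the smallest $h\in\mathcal H$ with $h^{2\beta}\ge k^2/Q_s$ and put
   $$
   \hat g_s=\frac{\mathbf 1\{h_s=h,\ s\text{ is tracked}\}}{\min\{\lambda_h,\gamma/\kappa_s\}}\cdot\frac{k\ell^2a_{i_s}}{i_sh\rho}\,f_s(x_s)\,\xi_s.
   $$
   - Feed $\hat g_s$ to the tree learner of $s$'s group.
5. If $t=n'$, empty the tracking set. The next anchor is the projection onto $\mathcal K_{2\rho}$ of the epoch's average of the $y_t$.

The appropriate radius for a round may become known only at expiry. For this reason the algorithm samples from all radii and decides afterwards which one to use.

We analyze the *ideal run*, which ignores the cap and never aborts.

**Lemma 6 (Ranks).**

(a) If $C\ge\ln T+1$, the ideal run exceeds capacity with probability at most $T^{-2}$.

(b) If an epoch has $m_\kappa\ge1$ rounds of rank $\kappa$, then $d$ has a packing $(n',q,r)$ with $r\ge\kappa/4$ and $qr\ge m_\kappa/3$.

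Let $G_s(y)$ be the mean of $\hat g_s$ over the coins of round $s$ when $y_s=y$.

**Lemma 7 (Noise confinement).** Condition on the earlier epochs and fix a group $S$ of $m$ rounds. Suppose that, for deterministic $b_s$ and $v_s$, we have $\|G_s-\nabla f_s\|\le b_s$ on $\mathcal K_\rho$ and $\mathbb E[\|\hat g_s\|^2\mid y_s]\le v_s$. Put $\mathsf b=\sum_{s\in S}b_s$ and $\mathsf v=\sum_{s\in S}v_s$. Then, for every $u\in\mathcal K_\rho$,

$$
\mathbb E\sum_{t\in S}\langle\nabla f_t(y_t),y_t-u\rangle\le\alpha\|y^\circ-u\|^2+O\left(L^6\Phi_{\rm cl}+\frac{L^4}n\Big(\mathsf b^2+\frac mn\mathsf v\Big)\right).
$$

A standard stability argument would pay for all of $\mathsf v$. The factor $m/n$ produces the enlarged query budget in $\Phi_{\rm cl}$.

**Remark 8 (Boundary minimizers).** If $x^*$ may lie anywhere in $\mathcal K$, a modified semi-clairvoyant learner has regret $\widetilde O(\Phi_{\rm sc}(d)+k^{4/5}T^{3/5})$; see Appendix D. Hence Corollary 2 needs no interior assumption when its rate is at least $k^{4/5}T^{3/5}$.

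## 6 Starvation and predictability

The capacity lower bounds for both kinds of learner follow from one lemma. It measures how predictable the starved rounds are.

**Lemma 9 (Predictability-weighted starvation).** Let $A\subseteq[n]$ be a random set of fixed size $m$, and let $d_t$ be determined by $t$ and $\mathbf 1\{t\in A\}$. Suppose no legal schedule observes more than $Q$ rounds of $A$. Put

$$
\chi_t=\Pr(t\in A\mid A\cap[t-1]),\qquad W=\mathbb E\sum_t\chi_t^2.
$$

Then every semi-clairvoyant learner $\mathcal A$ satisfies, for some realization of $d$,

$$
R_T(\mathcal A,d)\gtrsim\frac{m^2}n\,\varepsilon\Big(\frac{QWn}{m^2}\Big).
$$

A deterministic set has $W=m$, which gives the budget $Qn/m$. A well-hidden set has $W\approx m^2/n$, which gives the physical budget $Q$.

## 7 The price of clairvoyance

Define

$$
\mathrm{Price}(T,k,C)=\inf_{\mathcal A\text{ semi-clairvoyant}}\ \max_d\frac{R_T(\mathcal A,d)}{R_T^*(d)}.
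$$

By Theorem 1, the corresponding ratio for clairvoyant learners is $O(L^{10})$. Let $P\ge1$ solve

$$
P^{1+2/\theta}\max\{1,PC/k^2\}^{\beta-1}=\sqrt T/k, \tag{3}
$$

and put $P=1$ if there is no such solution.

**Theorem 10 (Price of clairvoyance).** For all $T$, $k$, $\beta\ge2$ and $C\ge\ln T+1$,

$$
L^{-11}P\lesssim\mathrm{Price}(T,k,C)\lesssim L^{10}P.
$$

If $P\ge2$, there is a family of delay vectors sharing one delay multiset such that:

- $\mathcal A_{\rm cl}$ has regret $\widetilde O(k\sqrt T)$ on every member;
- every semi-clairvoyant learner has regret $\Omega(Pk\sqrt T/L)$ on some member.

For $\beta=2$, equation (3) gives the expression in the abstract. In fixed dimension with logarithmic capacity, the price is $\widetilde\Theta\big(T^{(\beta-1)/(2\beta(\beta+1))}\big)$.

**Lower-bound idea.** Take $k=1$, $\beta=2$ and logarithmic $C$. Over a constant fraction of the horizon, hide one round of delay about $T^{5/6}$ in each block of about $T^{1/6}$ rounds. Then $m^2/n\approx T^{2/3}$ and $Q\approx T^{1/6}$.

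A semi-clairvoyant learner pays $T^{2/3}Q^{-1/2}=T^{7/12}$. A clairvoyant learner has effective budget $T^{1/3}$ and pays $T^{1/2}$. The lower bound still holds if $d_t$ is revealed just after $x_t$ is chosen and before the tracking decision, so it is not caused by poor scheduling.

The harmonic backlog of [1] has order about $T^{2/3}$ on these vectors. It is therefore not a pointwise lower bound for this loss class.

## 8 Relation to prior work and scope

**Hard capacity.** The model, both clairvoyance notions, and randomized tracking with importance weights are due to [2, 3]. Our scheduler is a rank-based relative of their proxy-delay schedulers. From [1] we take the conversion of capacity into a query budget and the $\cos^2$ noise density.

For experts with one non-preemptive slot, [9] shows that the form of duration information can move regret between $T^{1/2}$ and $T^{2/3}$. Our separation allows preemption and polynomially many slots, and it survives revealing the delay before admission.

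**Delayed learning.** Ordering updates by arrival and paying separately for drift comes from [5, 4]. For curved losses with unlimited capacity, [6] and [4] give bounds in terms of peak backlog and total delay. Wan et al. [8] obtain $\widetilde O(k\sqrt T+d_{\max})$ for unconstrained smooth strongly convex bandits.

Gatmiry and Schneider [7] characterize full-information regret for experts under any known transitive visibility pattern. Their orders and independent sets correspond to our disjoint lifetimes and crowds. Our $1/q$ lower bound uses their idea of sharing a signal among mutually invisible rounds.

**Zeroth-order optimization.** Our estimator combines spherical smoothing [10] with higher-order bias cancellation [11, 13, 14]. The undelayed rate $k\sqrt T$ is known [12, 17], and Shamir [12] separated regret from optimization error. The query rate $\varepsilon(Q)$ is also known: the upper bound is in [14], and matching lower bounds for $\beta>2$ are in [15, 16]. Lemma 9 needs a finer statement, which bounds correlations well below the estimation threshold.

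**Other borrowed tools.** The tree learner is dual averaging [18] with extra weight on recent inputs. Its variation estimate is the Rademacher–Menshov chaining argument. Centering at past averages to exploit curvature follows [19]. Lemma 11 uses the integration by parts behind the van Trees inequality [20].

**Scope.** The results concern expected regret against an oblivious adversary, with known $\beta$. The cancellation in Lemma 7 holds in expectation and uses both smoothness and the interior margin. We do not claim the two characterizations for nonsmooth losses, boundary minimizers, high-probability regret, or $C<\ln T+1$. Logarithmic factors and the dependence on $B,D,\rho$ are not optimized.

## A Proofs for the base learner

**Proof of Lemma 4.** Let

$$
\Psi(\Theta)=\max_{x\in\mathcal Y}\Big\{\langle\Theta,x-y^\circ\rangle-\frac\alpha2\|x-y^\circ\|^2\Big\}.
$$

This function is convex and $1/\alpha$-smooth, and $\Psi(0)=0$. With $\Theta_j=-\sum_{i<j}\omega_{ij}g_i$, we have $\nabla\Psi(\Theta_j)=z_j-y^\circ$.

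For a dyadic block $J$, put $\Theta_J=\Theta_{\min J}$, $g_J=\sum_{j\in J}g_j$ and

$$
\phi_J(p)=\Psi(\Theta_J-pg_J)-\Psi(\Theta_J).
$$

Convexity gives $\phi_J(p+1)\ge\phi_J(p)+\phi_J'(p)$. The quantity $p\phi_J'(p)-\phi_J(p)$ is a Bregman divergence of $\Psi$, so smoothness bounds it below by $\alpha/2$ times the squared difference of gradients. Hence

$$
\frac{\phi_J(p+1)}{p+1}-\frac{\phi_J(p)}p\ge\frac{p\phi_J'(p)-\phi_J(p)}{p(p+1)}\ge\frac{\alpha\|\nabla\Psi(\Theta_J)-\nabla\Psi(\Theta_J-pg_J)\|^2}{2p(p+1)}. \tag{4}
$$

Give the root depth $1$, so the leaves have depth $p_0\le L$. Let $J$ have depth $p$, left half $J'$ and right half $J''$. Put $D_J=\|z_{\min J''}-z_{\min J}\|$.

We have $\Theta_{J'}=\Theta_J$ and $\Theta_{J''}=\Theta_J-pg_{J'}$. Thus $\phi_J(p)=\phi_{J'}(p)+\phi_{J''}(p)$. Applying (4) to both halves gives

$$
\frac{\phi_{J'}(p+1)+\phi_{J''}(p+1)}{p+1}\ge\frac{\phi_J(p)}p+\frac{\alpha D_J^2}{2L^2}.
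$$

Summing over all non-leaf blocks,

$$
\sum_j\frac{\phi_{\{j\}}(p_0)}{p_0}\ge\Psi(-g_{[n]})+\frac\alpha{2L^2}\sum_JD_J^2.
$$

By smoothness, the $j$th term on the left is at most $-\langle g_j,z_j-y^\circ\rangle+L\|g_j\|^2/(2\alpha)$. Also $\Psi(-g_{[n]})\ge-\langle g_{[n]},u-y^\circ\rangle-\frac\alpha2\|u-y^\circ\|^2$. It remains to show that $V(z)^2\le6L\sum_JD_J^2$.

For $a<b$, descend from the smallest block containing both indices to each of them. This bounds $\|z_b-z_a\|$ by a sum of at most $2L$ distinct terms $D_J$. Each block used either is that smallest block or contains exactly one of $a,b$. So $[a,b]$ crosses its midpoint or one of its two boundaries. A family of disjoint intervals therefore uses each block at most three times, and Cauchy–Schwarz finishes the proof. ∎

**Proof of Lemma 5.** Consider the $i$ rounds with the largest values, and let $e>0$ be the smallest of these values. Repeatedly select the remaining lifetime that ends first, and remove every round that is live at its last point.

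This partitions the $i$ rounds into $\nu$ crowds. The selected lifetimes are disjoint, so $\nu\le V^2/e^2$.

Cut the crowds into pieces of size $r=\lceil i/(2\nu)\rceil$. At most $\nu(r-1)<i/2$ rounds are left over, so we obtain a packing $(n',q,r)$ with $qr\ge i/2$. Therefore

$$
n'\Phi_{\rm cl}\ge qr^2\ge\frac{i^2}{4\nu}\ge\frac{i^2e^2}{4V^2}.
$$

Thus $e\le2V\sqrt{n'\Phi_{\rm cl}}/i$. Sum over $i$. ∎

## B Proof of the rank lemma

**(a)** Fix $t$. In the semi-clairvoyant version, the $j$th youngest live round has rank at least $j$. In the clairvoyant version, the $j$th oldest live round within each of the at most $L$ length classes has rank at least $j$. In both cases $\sum_{s\text{ live}}1/\kappa_s(t)\le L^2$.

Since $|\mathcal H|\le L$, round $s$ is tracked at time $t$ with probability at most $L\gamma/\kappa_s(t)$. These events are independent across $s$, and the mean occupancy is at most $C/e^4$. By the Chernoff bound, occupancy reaches $C$ with probability at most $(e\cdot e^{-4})^C\le T^{-3}$. Take a union bound over $t$.

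**(b)** Put $r=\lceil\kappa/4\rceil$. Take a maximal family of disjoint crowds of size $r$ in the epoch, and let $q$ be its size. Call the other rounds *leftover*. By maximality, at most $r-1$ leftover rounds are live at any time.

A round of rank $\kappa$ has, at some time, at least $2r-1$ simultaneously live witnesses. At least $r$ of them belong to the family.

Conversely, a round $s'$ is a witness for at most $2(r-1)$ leftover rounds $s$. In the semi-clairvoyant version, every such $s$ is live at time $s'$. In the clairvoyant version, let $2^a\le|I_{s'}|<2^{a+1}$. Every such $I_s$ starts in $I_{s'}$ and has length at least $2^a$, so it contains $s'+2^a-1$ or $s'+2^{a+1}-1$.

Double counting shows that at most $2qr$ leftover rounds have rank $\kappa$. Hence $m_\kappa\le3qr$. ∎

## C Proof of noise confinement

Let $\xi$ be uniform on the unit sphere and $w$ uniform on the unit ball. The identity $\mathbb E[f(y+a\xi)\xi]=(a/k)\mathbb E\nabla f(y+aw)$ of [10] shows that either $G_s=0$ or

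$$
G_s(y)=\sum_{i=1}^\ell a_i\,\mathbb E\nabla f_s(y+ih\rho w/\ell), \tag{5}
$$

where $h$ is the radius selected in step 4. This radius depends only on $d$. In both cases $G_s$ is bounded by $B'=2^\ell B$ and is $B'$-Lipschitz.

Relabel the rounds of $S$ as $j=1,\dots,m$ in processing order, and pad the inputs with zeros to length $n$. This order is deterministic. Round $j$ is played with center $z_{j^-}$, where $j^-\le j$ is one plus the number of group rounds processed before it is played. Rounds with disjoint lifetimes have disjoint intervals $[j^-,j]$.

Let $\mathcal G_j$ be generated by the coins of rounds $1,\dots,j$ in this order. Then $z_1,\dots,z_j$ are $\mathcal G_{j-1}$-measurable, and

$$
g_j:=\mathbb E[\hat g_j\mid\mathcal G_{j-1}]=G_j(z_{j^-}).
$$

Write $\nabla_j=\nabla f_j(z_{j^-})$.

**A pathwise inequality.** Let $z'$ be the output of (2) on arbitrary inputs $g'_1,\dots,g'_m$. Decompose

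$$
\langle\nabla_j,z'_{j^-}-u\rangle=\langle\nabla_j,z'_{j^-}-z'_j\rangle+\langle\nabla_j-g_j,z'_j-u\rangle+\langle g_j-g'_j,z'_j-u\rangle+\langle g'_j,z'_j-u\rangle.
$$

By Lemma 5, the first terms sum to at most $2BL\,V(z')\sqrt{2n\Phi_{\rm cl}}$. Since $z'_1=y^\circ$, the second terms sum to at most $\mathsf b(\|y^\circ-u\|+V(z'))$. Apply Lemma 4 to the fourth terms and use Young's inequality to absorb $V(z')$. This gives

$$
\begin{aligned}
\sum_j\langle\nabla_j,z'_{j^-}-u\rangle\le{}&\sum_j\langle g_j-g'_j,z'_j-u\rangle+\frac L{2\alpha}\sum_j\|g'_j\|^2\\
&+\alpha\|y^\circ-u\|^2+O\big(L^6\Phi_{\rm cl}+L^4\mathsf b^2/n\big).
\end{aligned} \tag{6}
$$

**Large groups.** Suppose $mLB'/\alpha>\min\{1,\rho\}/2$, so that $m/n\gtrsim L^{-2}$. Use (6) with $g'=\hat g$ and $z'=z$. The first sum on the right has mean zero. The next term has mean at most $2L^2\mathsf v/n\lesssim L^4m\mathsf v/n^2$. This proves the lemma in this case.

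**Small groups.** Now suppose $mLB'/\alpha\le\min\{1,\rho\}/2$. Use (6) with $g'=g$, and call the output $\bar z$. The first sum on the right vanishes and the next term is $O(1)$. It remains to bound $\mathbb E\sum_j\langle\nabla_j,z_{j^-}-\bar z_{j^-}\rangle$.

Define

$$
M_j=-\frac1\alpha\sum_{i<j}\omega_{ij}(\hat g_i-g_i),\qquad \nu^2=\frac{L^2\mathsf v}{\alpha^2}.
$$

The summands are martingale differences, so $\mathbb EM_j=0$ and $\mathbb E\|M_j\|^2\le\nu^2$.

Before projection, $\bar z_j$ is within $\rho/2$ of $y^\circ\in\mathcal K_{2\rho}$. The projection therefore does not move it, and $z_j=\Pi_{\mathcal K_\rho}(\bar z_j+M_j)$. Consequently

$$
\|z_j-\bar z_j-M_j\|\le\|M_j\|\mathbf 1\{\|M_j\|>\rho/2\}\le2\|M_j\|^2/\rho. \tag{7}
$$

The gradient $\nabla_j$ is correlated with $M_{j^-}$. To control this, define the deterministic trajectory

$$
z^0_j=\Pi_{\mathcal K_\rho}\Big(y^\circ-\frac1\alpha\sum_{i<j}\omega_{ij}G_i(z^0_{i^-})\Big).
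$$

Let $\eta=\max_{j\le m}(\mathbb E\|z_j-z^0_j\|^2)^{1/2}$. Projection is nonexpansive, so $\eta\le\nu+(mLB'/\alpha)\eta$, and hence $\eta\le2\nu$. Since $M_{j^-}$ is centered,

$$
\mathbb E\langle\nabla_j,M_{j^-}\rangle=\mathbb E\langle\nabla_j-\nabla f_j(z^0_{j^-}),M_{j^-}\rangle\le2B\nu^2.
$$

Together with (7), this bounds the remaining sum by $O(m\nu^2)=O(L^4m\mathsf v/n^2)$. ∎

## D Proof of the upper bounds in Theorem 1

Let $\Phi$ be $\Phi_{\rm cl}$ or $\Phi_{\rm sc}$ according to the version. By Lemma 6(a), passing to the ideal run changes the expected regret by $O(1)$. We show that every epoch satisfies

$$
\mathbb E\sum_{t=n}^{n'}\Big[f_t(x_t)-f_t(x^*)+\frac12\|y_t-x^*\|^2\Big]\le\frac n4\,\mathbb E\|y^\circ-x^*\|^2+O(L^9\Phi). \tag{8}
$$

If $n<k^2$, the left side is $O(n)$ and $n\le\min\{T,k\sqrt T\}$, so (8) holds. Assume $n\ge k^2$. Then

$$
k^2/\delta^2=n\delta^2=k\sqrt n\le\Phi.
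$$

**Bias and variance of one round.** Every polynomial $p$ of degree less than $\ell$ satisfies $\sum_ia_ip(i)=p(0)$. Taylor expansion in (5) therefore gives bias $O(h^{\beta-1})$. The selected radius satisfies $h\le2\max\{\delta,(k^2/Q_s)^{1/(2\beta)}\}$.

The second moment of $\hat g_s$ is $O\big((k^2/h^2)(1/\lambda_h+\kappa_s/\gamma)\big)$, and $k^2/h^2\le Q_s\varepsilon(Q_s)$. We may thus take

$$
b_s\lesssim\delta+\sqrt{\varepsilon(Q_s)},\qquad v_s\lesssim n\delta^2+N_s\varepsilon(Q_s). \tag{9}
$$

These bounds also hold when $Q_s<k^2$, since then $\hat g_s=0$ and $\varepsilon(Q_s)=1$.

**Clairvoyant version.** Consider the group of rank $\kappa$, of size $m$. Lemma 6(b) and (1) give

$$
m^2\varepsilon(\gamma n/\kappa)\le9(qr)^2\varepsilon\big(\gamma n'/(8r)\big)\lesssim L^3n\Phi_{\rm cl}.
$$

By (9),

$$
\mathsf b^2+\frac mn\mathsf v\lesssim m^2\delta^2+m^2\varepsilon(\gamma n/\kappa)\lesssim L^3n\Phi_{\rm cl}.
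$$

**Semi-clairvoyant version.** For each rank that occurs, put $E_\kappa=m_\kappa^2\varepsilon(\gamma m_\kappa/\kappa)$. This expression is increasing in $m_\kappa$, so Lemma 6(b) gives

$$
E_\kappa\le9(qr)^2\varepsilon(3\gamma q/4)\lesssim L^3n\Phi_{\rm sc}.
$$

Within rank $\kappa$, the counter $N_s$ runs through $j=1,\dots,m_\kappa$. By (1), $\varepsilon(\gamma j/\kappa)\le(m_\kappa/j)\varepsilon(\gamma m_\kappa/\kappa)$. Summing (9) gives

$$
\mathsf b\lesssim n\delta+\sum_\kappa\sqrt{E_\kappa},\qquad \mathsf v\lesssim n^2\delta^2+\sum_\kappa E_\kappa.
$$

There are at most $L$ ranks, so $\mathsf b^2+\mathsf v\lesssim L^5n\Phi_{\rm sc}$.

**Summation.** Apply Lemma 7 with $u=x^*$ to the at most $L$ groups. In both versions, the linearized regret of the centers is bounded by the right side of (8). Strong convexity gives

$$
f_t(y_t)-f_t(x^*)+\tfrac12\|y_t-x^*\|^2\le\langle\nabla f_t(y_t),y_t-x^*\rangle.
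$$

The perturbations are centered and the gradients are Lipschitz, so $\mathbb E[f_t(x_t)-f_t(y_t)]\lesssim\sum_h\lambda_hh^2\le L\delta^2$. This proves (8).

In a complete epoch, convexity and $x^*\in\mathcal K_{2\rho}$ give

$$
\frac12\sum_t\|y_t-x^*\|^2\ge\frac{2n}4\|y^\circ_{\rm next}-x^*\|^2.
$$

The anchor terms in (8) therefore telescope. There are at most $L$ epochs, so the regret is $O(L^{10}\Phi)$. ∎

**Proof of Remark 8.** In the semi-clairvoyant version, project both iterates and anchors onto $\mathcal K$. Play

$$
x_t=y_t+(i_th_t/\ell)(\rho\xi_t-y_t)\in\mathcal K,
$$

and use $\delta=\min\{1,k^2/n\}^{1/5}$ and $\lambda_h=\delta^3/(2h^2)$.

Formula (5) holds with $\rho w-y$ in place of $\rho w$. For $n\ge k^2$ we have $k^2/\delta^3=n\delta^2=k^{4/5}n^{3/5}$, so (9) is unchanged. Exploration costs $O(\sum_h\lambda_hh)=O(\delta^2)$ per round.

In place of Lemma 7, use (6) with $g'=\hat g$. This needs no margin, and its variance term is $2L^2\mathsf v/n$. The argument above now applies with $\Phi=\Phi_{\rm sc}+k^{4/5}T^{3/5}$. ∎

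## E Proof of the lower bounds

Let $p(z)=\cos^2(\pi z/2)\mathbf 1\{|z|\le1\}$. This density is continuously differentiable on $\mathbb R$, with $\int p'=0$ and $\int_{-1}^1(p')^2/p=\pi^2$.

**Lemma 11 (Small correlations).** Let $v$ be uniform on $[-\mu,\mu]^k$, and let the $\zeta_i$ have density $p$, all independent. A procedure observes $Y_i=\langle v,\psi_i\rangle+\zeta_i$ for $i=1,\dots,Q$, where $\psi_i$ is a bounded function of $Y_1,\dots,Y_{i-1}$. Every bounded output $S=S(Y)\in\mathbb R^k$ satisfies

$$
\mathbb E\langle v,S\rangle\le\frac\pi2\mu^2\Big(\mathbb E\|S\|^2\cdot\mathbb E\sum_i\|\psi_i\|^2\Big)^{1/2}.
$$

*Proof.* Given $v$, the density of $Y$ is $\prod_ip(y_i-\langle v,\psi_i\rangle)$. It is continuously differentiable in $v$, with bounded derivative and bounded support, and its derivative vanishes wherever the density does. Hence $\partial_{v_l}\mathbb E[S_l\mid v]=\mathbb E[S_lZ_l\mid v]$, where

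$$
Z=-\sum_i\psi_i\,p'(\zeta_i)/p(\zeta_i).
$$

The summands are martingale differences, so $\mathbb E\|Z\|^2=\pi^2\mathbb E\sum_i\|\psi_i\|^2$. Integration by parts in $v_l$ gives

$$
\mathbb E[v_lS_l]=\mathbb E\Big[\frac{\mu^2-v_l^2}2S_lZ_l\Big].
$$

Sum over $l$ and apply Cauchy–Schwarz. ∎

**Proof of Lemma 9.** Put $Q'=QWn/m^2$ and $h=\min\{1,k^2/Q'\}^{1/(2\beta)}$. For a small constant $c_0\le\min\{\rho,1/5\}$, define $\mu$ by

$$
k\mu^2=c_0^2h^{2\beta-2}=c_0^2\varepsilon(Q').
$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Let $\psi(x)=x\,\phi(\|x\|^2/h^2)$, so that $\|\psi(x)\|\le\min\{\|x\|,h\}$. Draw $v$ and the $\zeta_t$ as in Lemma 11, independently of $A$. With $u=mv/(2n)$, define

$$
f_t(x)=\begin{cases}\|x\|^2-\mathbf 1\{t\in A\}\big(\langle v,\psi(x)\rangle+\zeta_t\big),&t\le n,\\ \|x-u\|^2,&t>n.\end{cases} \tag{10}
$$

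*Admissibility.* For a unit vector $e$, the chain and product rules bound each derivative of $\langle e,x\rangle\phi(\|x\|^2)$ in operator norm, independently of $k$. Since $\|v\|\le c_0h^{\beta-1}$, rescaling shows that the $j$th derivative of $\langle v,\psi\rangle$ is $O(c_0h^{\beta-j})$. It also shows that the Hölder constant of the $\ell$th derivative is $O(c_0)$. As $\beta\ge2$, every $f_t$ meets the regularity conditions when $c_0$ is small.

Since $\|u\|\le c_0h/2$, we have $u\in\mathcal K_{2\rho}$ and $\psi(x)=x$ near $u$. Thus $u$ is a critical point of the total loss, and hence its minimizer. The minimum value is $-m^2\|v\|^2/(4n)-\sum_{t\in A}\zeta_t$.

*Regret.* Put $X=\sum_{t\le n}\|x_t\|^2$ and $S=\sum_{t\le n}\chi_t\psi(x_t)$. Given $v$, the noises, the learner's seed and $A\cap[t-1]$, the point $x_t$ is determined, and $t\in A$ has probability $\chi_t$. Since $\mathbb E\|v\|^2=k\mu^2/3$, the expected regret is at least

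$$
\mathbb EX-\mathbb E\langle v,S\rangle+\frac{m^2k\mu^2}{12n}. \tag{11}
$$

Now condition on $A$ and the seed. Until $x_n$ is chosen, the only informative feedback consists of at most $Q$ values $\langle v,\psi(x_t)\rangle+\zeta_t$. In order of delivery, each observed round and its query point are determined by the earlier observations, and its noise is fresh. So Lemma 11 applies after padding with $\psi_i=0$.

Write $\mathbb E'$ for the conditional expectation. Since $\|S\|^2\le X\sum_t\chi_t^2$,

$$
\mathbb E'\langle v,S\rangle\le\frac\pi2\mu^2h\Big(Q\sum_t\chi_t^2\cdot\mathbb E'X\Big)^{1/2}\le\mathbb E'X+\mu^4h^2Q\sum_t\chi_t^2.
$$

Hence (11) is at least

$$
\frac{m^2k\mu^2}n\Big(\frac1{12}-\frac{c_0^2h^{2\beta}Q'}{k^2}\Big)\ge\frac{c_0^2}{24}\cdot\frac{m^2}n\varepsilon(Q').
$$

Some realization of $(A,v,\zeta)$ attains this average. ∎

**Proof of the lower bound in Theorem 1.** With $d$ fixed, every learner can be regarded as semi-clairvoyant. We bound the three terms of $\Phi_{\rm cl}$ separately. Fix a packing $(n,q,r)$.

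*Capacity term.* Apply Lemma 9 to the deterministic union $A$ of the crowds. Here $m=W=qr$ and $Q=Cq$, which gives $R_T^*\gtrsim((qr)^2/n)\,\varepsilon(Cn/r)$.

*Delay term.* Draw independent uniform signs $s_1,\dots,s_q$, and put $u=\rho r\sum_ls_l\,e_1/(2n)$. Use the loss $\|x\|^2-\rho s_l\langle e_1,x\rangle$ on crowd $l$, the loss $\|x\|^2$ on the rest of $[n]$, and the loss $\|x-u\|^2$ afterwards. This sequence is admissible, with minimizer $u$.

Plays in crowd $l$ are independent of $s_l$, so the learner's expected loss is nonnegative. The comparator's expected loss is $-n\mathbb E\|u\|^2=-\rho^2qr^2/(4n)$.

*Undelayed term.* Use (10) with $n=T$, $A=[T]$, $\psi(x)=x$ and $\mu^2=c_0^2\min\{T^{-1/2},1/k\}$. Then $\|S\|^2\le TX$ and $\sum_i\|\psi_i\|^2\le X$. Lemma 11 gives

$$
\mathbb E\langle v,S\rangle\le\frac\pi2\mu^2\sqrt T\,\mathbb EX\le\mathbb EX.
$$

By (11), the expected regret is at least $Tk\mu^2/12\gtrsim\min\{T,k\sqrt T\}$. ∎

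## F Proof of the price of clairvoyance

**Upper bound.** Fix $d$ and a packing $(n,q,r)$. Put

$$
\varphi=\frac{qr}n,\qquad p=\frac{n\varphi^2\varepsilon(Cq)}{\Phi_{\rm cl}(d)}.
$$

We claim that $p\le P$, and may assume $p>1$. Then $\Phi_{\rm cl}<T$, so $\Phi_{\rm cl}\ge k\sqrt T$. Comparing the numerator with each of the three terms of $\Phi_{\rm cl}$ gives

$$
p\le\frac{\varepsilon(Cq)}{\varepsilon(Cq/\varphi)}\le\varphi^{-\theta},\qquad p\le q\,\varepsilon(Cq)\le\frac{k^2}C\Big(\frac{Cq}{k^2}\Big)^{1/\beta},\qquad p\le\frac{\sqrt T}k\varphi^2\varepsilon(Cq).
$$

The first inequality gives $\varphi^2\le p^{-2/\theta}$. The second gives $\varepsilon(Cq)\le\max\{1,pC/k^2\}^{-(\beta-1)}$. Substituting both into the third and comparing with (3) proves the claim.

Therefore $\Phi_{\rm sc}\le2P\Phi_{\rm cl}$ for every $d$. Theorem 1 now gives $\mathrm{Price}\lesssim L^{10}P$.

**The hard family.** The price is at least one, so assume $P\ge2$. Then (3) holds, and it implies $T\ge64$ and $P^{1/\theta}\le T^{1/4}$. Put

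$$
w=\lceil P^{1/\theta}\rceil,\quad m=\Big\lfloor\frac T{4w}\Big\rfloor,\quad q_0=\frac{k^2}C\max\{1,PC/k^2\}^\beta,\quad \Delta=\lfloor T/q_0\rfloor.
$$

Then $T/8\le mw\le T/4$, $q_0\ge P\ge2$ and $Cq_0\ge k^2$. These definitions and (3) give

$$
\frac T{w^2}\varepsilon(Cq_0)\asymp Pk\sqrt T,\qquad \frac1{q_0}\le\frac{\varepsilon(Cq_0)}P,\qquad \varepsilon(Cq_0w)\le\frac{\varepsilon(Cq_0)}P. \tag{12}
$$

Split $\{mw+1,\dots,2mw\}$ into $m$ blocks of length $w$. Independently choose one uniformly random *slow* round in each block, and let $A$ be the set of slow rounds. Give these rounds delay $\Delta\le T/2$ and all other rounds delay zero. Every realization is a legal delay vector with the same multiset.

**Semi-clairvoyant regret.** An observed slow round holds a slot for $\Delta+1\ge T/q_0$ rounds, so at most $Q=Cq_0$ slow rounds are observed.

When $i$ positions of a block remain, its slow round is still to come with probability $i/w$. In that case $\chi_t=1/i$, and otherwise $\chi_t=0$. Hence

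$$
W=m\sum_{i=1}^w\frac1{iw}\le\frac{mL}w.
$$

Lemma 9 with $n=2mw$, followed by (1) and (12), gives a member of the family on which the regret is at least a constant times

$$
\frac T{w^2}\varepsilon(2LCq_0)\gtrsim\frac{Pk\sqrt T}L.
$$

**Clairvoyant regret.** Fix any member of the family and any packing $(n,q,r)$ of it. If $r=1$, the packing contributes at most $1+n\varepsilon(n)\le1+k\sqrt T$ to $\Phi_{\rm cl}$.

Suppose $r\ge2$. A crowd contains at most one zero-delay round, so at least half of its members are slow. At most $(\Delta+1)/w+2$ slow rounds are live at once. Consequently

$$
n\ge T/8,\qquad qr\le2m,\qquad r\lesssim1+\frac T{q_0w}.
$$

By (1) and (12), the packing contributes at most a constant times

$$
1+\frac T{w^2}\Big[\frac1{q_0}+\varepsilon(Cq_0w)+\varepsilon(T)\Big]\lesssim k\sqrt T.
$$

Thus $\Phi_{\rm cl}(d)\lesssim k\sqrt T$ on the whole family. By Theorem 1, every member satisfies $R_T^*(d)\le R_T(\mathcal A_{\rm cl},d)\lesssim L^{10}k\sqrt T$. Dividing the two bounds gives $\mathrm{Price}\gtrsim L^{-11}P$. ∎
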